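# Exploration Is Harder Than Planning in Factored-State MDPs with Factored Values, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the computation needed to learn in a discounted factored-state Markov Decision Process with known structure and rewards. Suppose that the optimal value function is a sum of local terms and that a given variable-elimination scheme has tables of polynomial size. Then a linear program plans optimally in polynomial time, and factored Rmax has polynomial sample complexity. We show that a learner with both polynomial computation and polynomial sample complexity exists for this class if and only if NP = RP. The hard instances are rings with two actions, polynomial-size domains, and an exactly additive optimal value function. We also give a learner that uses no planning oracle and runs in polynomial time for every fixed table size, even with exponentially many joint actions. Under the randomized Exponential Time Hypothesis, a cost exponential in a power of the table size is unavoidable.**

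## I. Introduction

A reinforcement-learning agent in a factored-state Markov Decision Process (f-MDP) needs only polynomially many samples, even though there are exponentially many states [1], [2]. The algorithms that achieve this must solve a planning problem that is intractable in general. Strehl [1] calls this the *Planning Assumption* and asks for conditions under which the computation can be reduced.

There is a standard candidate for such a condition. When the optimal value function is a sum of local terms and variable elimination produces small tables, a compact linear program computes that function exactly [3], [4]. Guestrin, Patrascu and Schuurmans [5] proposed using this program in place of the planning oracle. A learner, however, plans in an optimistic model, and the value function of that model need not be a sum of local terms. The question is whether some other method of exploration avoids this difficulty.

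Our first contribution is to show that none does, unless NP = RP. We construct rings with two actions and polynomial-size domains whose optimal value function is a sum of functions of single variables. An optimal policy earns at least one hundredth of the maximum return $1/(1-\gamma)$. Yet an agent that starts without the transition probabilities must solve a satisfiability problem before it receives any reward.

Our second contribution is an algorithm that is efficient whenever the table size $m$ is bounded. Its sample complexity is polynomial for all $m$, and it allows factored action spaces, as in cooperative multiagent problems [6]. If the optimal value function is only within $\eta$ of a sum of local terms, the algorithm loses an additional $O(L\eta/(1-\gamma))$, where $L$ is the number of tables. In quasi-polynomial time, still for fixed $m$, this becomes $O(\eta/(1-\gamma))$. That is the order of the value error guaranteed for approximate linear programming when the model is known [7].

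For binary variables and an exactly factored value function, the two results separate learning from planning by one exponential. Planning is singly exponential in the elimination width. Learning needs doubly exponential time under the randomized Exponential Time Hypothesis. Doubly exponential time suffices when adjacent tables share boundedly many action variables.

### A. Related Work

The statistical bounds of [1], [2] have been refined in the regret framework [8]–[10], by algorithms that call a planning oracle or enumerate states. Szita and Lőrincz [11] obtain polynomial computation, with a guarantee relative to the fixed point of a particular approximate value iteration. That fixed point need not be optimal when the optimal value function is factored.

Deng, Devic and Juba [12] state a polynomial-time result for episodic problems with a small action set. They assume efficient variable elimination and a factored optimal value function at every step of the episode. Theorem 1 rules out a discounted counterpart whose time is polynomial in the domain sizes, unless NP = RP. It does not formally cover their episodic setting.

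The closest lower bounds are those of Kane et al. [13], [14], for optimal value functions that are linear in general features. We borrow their device of making the agent choose a literal from an unsatisfied clause. The new difficulty is to keep the value function exactly additive at every state of a bounded-width model, while the observed transitions reveal nothing about the solution. Golowich, Moitra and Rohatgi [15] separate exploration from supervised learning in block MDPs under a cryptographic assumption.

Our algorithm combines the known components of [1], [2] with an optimistic choice among candidate value functions, as in OLIVE [16]. To compute that choice we adapt dynamic programming for quantified constraints of bounded treewidth [17], and rounded addition on shallow decompositions [18].

## II. Background and Notation

A state of an f-MDP is an assignment to $n$ **state variables** $X_i$. An action is an assignment to one or more **action variables**; a single action variable gives an ordinary action set. Every domain is finite and has at least two elements. Following [1], the transition probabilities are

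$$T(s'|s,a)=\prod_i P_i\big(s'_i\mid D(s,a,X_i)\big),$$

where $D$ is a known **dependency function**. Each unknown distribution $P_i(\cdot|j)$ is a **transition component**, and $N$ is the number of components. We let $\mathrm{Pa}(X_i)$ be a set of state and action variables that contains $X_i$ and determines $D(\cdot,\cdot,X_i)$.

The reward $R(s,a)\in[0,1]$ and the discount factor $\gamma$ are known, and $H=1/(1-\gamma)$. We write $TV(s,a)=\sum_{s'}T(s'|s,a)V(s')$. The optimal value function $V^*$ is the unique solution of $V=\max_a(R+\gamma TV)$.

### A. Restrictions on the Value Function

*Definition 1:* A **decomposition** is a rooted tree with $L$ nodes, each having at most two children. Node $u$ has a **bag** $B_u$ of variables, a possibly empty **value scope** $C_u$ of state variables, and a function $R_u$ of the variables in $B_u$ with $|R_u|\le1$. We require that:

1. the nodes whose bags contain any given variable form a nonempty connected subtree;
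2. every state variable lies in some value scope, and $\mathrm{Pa}(X_i)\subseteq B_u$ whenever $X_i\in C_u$;
3. $R=\sum_uR_u$.

The **table size** $m$ is the largest number of assignments to a bag. The **width** is the largest cardinality of a bag, minus one. The **separator** $S_u$ is the intersection of $B_u$ with the bag of its parent, and is empty at the root. Let $b$ be the largest number of assignments to the action variables of a separator, so that $1\le b\le m$. Note that $n\le Lm$ and $N\le nm$.

*Definition 2:* A function $V$ is **factored** if $V=\sum_uw_u$, where $w_u$ depends only on $C_u$. The **approximation error** is $\eta=\min\|V^*-V\|_\infty$, taken over factored $V$.

Constants are factored, so $\eta\le H/2$. Also, $Tw_u$ depends only on $B_u$. Below, $\sum_{u'}$ denotes a sum over the children of $u$. We use variable elimination in the following form.

*Lemma 1:* Let $f=\sum_uf_u$, where $f_u$ depends only on $B_u$. Set $\lambda_{\rm root}=0$. For every other node, let $\lambda_u$ be the function of $S_u$ obtained by minimizing $f_u+\sum_{u'}\lambda_{u'}$ over the variables in $B_u\setminus S_u$. Define

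$$\sigma_u=f_u+\sum_{u'}\lambda_{u'}-\lambda_u. \tag{1}$$

Then $\sum_u\sigma_u=f$, every non-root $\sigma_u$ is nonnegative, and $\min\sigma_{\rm root}=\min f$. Moreover, each $\|\lambda_u\|_\infty$ is at most $L$ times the largest $\|f_u\|_\infty$.

*Proof:* The sum telescopes. Nonnegativity follows from the definition of $\lambda_u$, and the bound follows by induction. Hence $f\ge\sigma_{\rm root}$. Any assignment to the root bag can be extended downward by choosing a minimizer at each node; the choices do not conflict, by connectedness. All non-root $\sigma_u$ vanish on the result, so $f=\sigma_{\rm root}$ there. ■

The proof also finds a minimizer of $f$ in time polynomial in $L$ and $m$. The next fact is well known.

*Proposition 1:* (from [3], [6]) If $\eta=0$ and the transition probabilities are given, then $V^*$ and an optimal action at any state can be computed in time polynomial in $L$, $m$ and the input length.

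*Proof:* Put $f_u=w_u-R_u-\gamma Tw_u$. Treat the entries of $w_u$ and of the non-root $\lambda_u$ as unknowns. Minimize the uniform average of $V=\sum_uw_u$ subject to $\sigma_u\ge0$ for all $u$. This linear program has $O(Lm)$ variables and constraints. Every feasible $V$ satisfies $V\ge R+\gamma TV$, and so $V\ge V^*$. By Lemma 1, $V^*$ is feasible. Lemma 1 with the state fixed then gives a greedy action. ■

### B. Learning Efficiently

The learner receives the domains, $D$, $R$, $\gamma$, a decomposition, and parameters $\epsilon$ and $\delta$. It then acts along a single trajectory. Let $V^{\mathcal A_t}(s_t)$ be its expected discounted return from time $t$, given the history. Its **sample complexity** [19] is the number of times $t$ at which $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. We call these times **mistakes**.

*Definition 3:* A learner is **efficient** on a class of f-MDPs if its computation per timestep and, with probability at least $1-\delta$, its sample complexity are polynomial in $L$, $m$, $H$, $1/\epsilon$, $1/\delta$ and the input length.

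The **randomized Exponential Time Hypothesis** (rETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

## III. The Ticket Ring

Let $\varphi$ be a 3-CNF formula on $v\ge3$ variables $x_1,\dots,x_v$, with at most $8v^3$ clauses. Let $\omega$ be a satisfying assignment. We build an f-MDP $M_{\varphi,\omega}$.

The idea is that a state holds tickets, each of which is a bet on $\omega$. The value of the state is the total worth of its tickets, and is therefore additive. The agent is offered trades that preserve this worth when it answers according to $\omega$.

Because of discounting, unredeemed tickets must multiply over time, and they would eventually overflow any finite domain. Redeeming the surplus would reveal $\omega$. We instead use the agent's own contradictions to destroy the surplus. An agent that cannot satisfy $\varphi$ must keep contradicting itself, so its tickets never have to be redeemed.

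### A. Tickets and Trades

A **ticket** is an expression $g$, $g\wedge\ell$, or $g\wedge(\ell\vee\ell')$, where $g,\ell,\ell'$ are literals. Expressions are never simplified. A ticket has **worth** 1 if it is true under $\omega$, and worth 0 otherwise. There are four trades. Where two results are listed, the agent's binary action chooses between them.

| Trade | Given up | Received |
|---|---|---|
| T1 | $g$ | $g\wedge\ell_1$, or $g\wedge(\ell_2\vee\ell_3)$ |
| T2 | $g\wedge(\ell\vee\ell')$ | $g\wedge\ell$, or $g\wedge\ell'$ |
| T3 | both $g\wedge\ell$ and $g\wedge\bar\ell$ | $g$ |
| T4 | both $g\wedge\ell$ and $\bar\ell$ | $g$, or $\bar\ell$ |

In T1, $\ell_1\vee\ell_2\vee\ell_3$ must be a clause of $\varphi$.

Tickets are held by a **controller**, which has room for one, and by $v$ **registers**. Register $i$ has a **stock** of at most $15v$ tickets $x_i$ and a stock of at most $15v$ tickets $\bar x_i$. It also has a **slot**, which is empty or holds a ticket $g\wedge\ell$ with $\ell\in\{x_i,\bar x_i\}$. In the latter case we say that $\ell$ is **claimed**.

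The controller runs the following procedure, Reduce($g$).

1. While the stock of $g$ exceeds $4v$:
   - Find the first clause with no claimed literal. If there is none, **halt**.
   - Take a ticket $g$ from its stock. Apply T1 with this clause, and then T2 if needed, to obtain a ticket $g\wedge\ell$.
   - If the slot in the register of $\ell$ is empty, put the ticket there. Otherwise apply T3 and return the resulting $g$ to its stock.
2. For each nonempty slot, apply T4 to its ticket $g\wedge\ell$ and a ticket $\bar\ell$ from the stock. Put the resulting ticket in its own stock.

A **round** calls Reduce once for each of the $2v$ literals. We divide this program into **instructions**. An instruction names one register, reads it, performs at most one move or trade involving only that register and the controller, and updates the controller's memory. The memory holds a constant number of indices of literals, clauses and registers, so the controller has polynomially many states. Lemma 3 gives a computable bound $K=O(v^5)$ on the number of instructions in a round.

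### B. The f-MDP

Set $H=(K+1)v$ and $\gamma=1-1/H$. Since $H\ge6$ and $H\ge2v$, we have $2\le\gamma^{-H}\le3$ and $\gamma^v\ge1/2$.

The state variables are $X_0,\dots,X_v$. Each can take the special values *gold* and *blank*. Every other value carries a **stamp** $t\in\{0,\dots,H-1\}$. A stamped value of $X_0$ contains a state of the controller. A stamped value of any other variable contains the contents of register $1+(t\bmod v)$. The reward is $r(s_0)+r(s_1)$, where $r(\text{gold})=1/2$ and $r$ is zero elsewhere. Here $s_k$ denotes the value of $X_k$.

Initially, $X_0$ has stamp 0, holds no ticket, and is at the start of a round. For $k\ge1$, $X_k$ has stamp $k-1$, an empty slot, and both stocks equal to $4v$.

On every step, $X_k$ copies $X_{k+1}$ for $1\le k<v$. The new values of $X_0$ and $X_v$ depend on $(s_0,s_1)$ and the action. When $s_0$ and $s_1$ have the same stamp $t$, we attempt one of two steps.

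- **Work step** ($t<H-v$). If the round is unfinished and its next instruction names the register in $s_1$, execute that instruction. Otherwise do nothing. Store the controller in $X_0$ with stamp $t+1$, and the register in $X_v$ with stamp $t+v$.
- **Growth step** ($t\ge H-v$). Triple both stocks of the register with probability $\gamma^{-H}-2$, and double both otherwise. Store it in $X_v$ with stamp $t+v-H$. Set the controller to the start of a round, with stamp $(t+1)\bmod H$.

Call $(s_0,s_1)$ **regular** if the stamps agree, the controller has not halted, and the step is possible. A work step is possible if, under both actions, the tickets it needs are present and its result fits. A growth step is possible if the controller and the slot hold no ticket and both stocks are at most $5v$. Regular pairs move as described. Nothing defined so far depends on $\omega$, apart from the worth of a ticket.

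To define the remaining transitions, put

$$G_0=\frac1{2(1-\gamma)},\qquad G_1=\frac1{2(1-\gamma^v)},\qquad\theta=\frac{\gamma^vG_1}{48v}.$$

Define $\psi_0$ on the values of $X_0$, and $\psi_1$ on the values of the other variables, by $\psi_j(\text{gold})=G_j$, $\psi_j(\text{blank})=0$, and

$$\psi_j(z)=\theta\gamma^{-t}F(z)$$

when $z$ has stamp $t$. Here $F(z)$ is the total worth of the tickets in $z$.

From an irregular pair, under either action, $X_0$ and $X_v$ independently become gold with the respective probabilities

$$\frac{\psi_0(s_0)-r(s_0)}{\gamma G_0}\qquad\text{and}\qquad\frac{\psi_1(s_1)-r(s_1)}{\gamma^vG_1}, \tag{2}$$

and become blank otherwise. These ratios equal 1 at gold and 0 at blank. At a stamped value they lie in $[0,1]$, because $F\le15v+1\le16v$ gives $\psi_j\le48v\theta=\gamma^vG_1\le\gamma G_0$. A regular step randomizes at most one variable, so all transitions have product form.

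Let $Y$ be the action variable. The decomposition is the path with nodes $v,0,1,\dots,v-1$, in that order. Its value scopes are $C_k=\{X_k\}$, and its bags are

$$B_v=B_0=\{X_0,X_1,X_v,Y\},\qquad B_k=\{X_k,X_{k+1},X_v\}\quad(1\le k<v).$$

The reward is assigned to node 0. The width is 3, $b=2$, and $m$, $L$ and $H$ are polynomial in $v$.

## IV. Analysis of the Ticket Ring

This section proves the lower bound.

*Theorem 1:* Consider the f-MDPs with two actions and $\eta=0$ whose decomposition has width 3, $b=2$, and single-variable value scopes. Take $\epsilon=H/200$ and $\delta=1/4$.

1. If some learner is efficient on this class, then NP = RP.
2. There is a constant $c_0>0$ such that, under rETH, no learner for this class has both sample complexity and per-step computation at most $(mLH)^{m^{c_0}}$.

Both statements also hold for the f-MDPs with binary variables, two actions, $\eta=0$, $b=2$, and width $O(\log n)$.

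### A. Analysis Details

*Lemma 2:* In every trade, the worth given up equals the largest worth that the agent can receive.

*Proof:* For T1 this holds because $\omega$ satisfies the clause. T2 and T3 are immediate. In T4, if $\ell$ is true, the agent gives up the worth of $g$ and chooses between that worth and 0. If $\ell$ is false, it gives up 1 and chooses between the worth of $g$ and 1. ■

*Lemma 3:* Suppose that a round begins with the controller and all slots empty, and all stocks in $[4v,15v]$. Whatever the agent does, the following hold.

1. The round halts or finishes within $K=O(v^5)$ instructions, and all stocks remain in $[2v,15v]$.
2. If it finishes, the controller and slots are empty and all stocks lie in $[2v,5v]$.
3. If it halts, the claimed literals are consistent and satisfy $\varphi$.

*Proof:* Each call of Reduce($g$) begins with empty slots. The literal $\ell$ obtained in step 1 is unclaimed. Hence a nonempty slot in its register holds $g\wedge\bar\ell$, and T3 applies.

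Consider twice the stock of $g$ plus the number of nonempty slots. An iteration that fills a slot changes this quantity by $-2+1$, and one that empties a slot changes it by $-1$. So there are at most $30v$ iterations, each of $O(v^3)$ instructions. Summing over the $2v$ calls gives $K$.

Step 1 changes only the stock of $g$. It never raises that stock above its initial value, never lowers it past $4v$, and ends with it at most $4v$. Step 2 removes at most one ticket from each stock and adds at most $v$ tickets to the stock of $g$. Any other stock receives at most the ticket just taken from it.

Thus each call lowers $\min(\text{stock},4v)$ by at most one for every literal, so no stock falls below $2v$. In particular, T4 always finds its ticket $\bar\ell$. The stock of $g$ is at most $5v$ after its own call, and no other call increases it. This proves the first two claims.

A slot claims at most one literal of its variable, and the program halts only when every clause contains a claimed literal. This proves the third. ■

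The next lemma concerns every state, including those that cannot be reached.

*Lemma 4:* The optimal value function of $M_{\varphi,\omega}$ is

$$V(s)=\psi_0(s_0)+\sum_{k=1}^v\gamma^{k-1}\psi_1(s_k). \tag{3}$$

*Proof:* The copied variables cancel from the Bellman equation, leaving

$$R+\gamma TV-V=r(s_0)+r(s_1)+\gamma\,\mathbb E\psi_0(s'_0)+\gamma^v\,\mathbb E\psi_1(s'_v)-\psi_0(s_0)-\psi_1(s_1).$$

We must show that the maximum of this expression over actions is zero. At an irregular pair it is zero by (2). At a work step it equals

$$\theta\gamma^{-t}\big(F(s'_0)+F(s'_v)-F(s_0)-F(s_1)\big),$$

whose maximum is zero by Lemma 2. At a growth step the controller holds no ticket before or after, and $\mathbb EF(s'_v)=\gamma^{-H}F(s_1)$. Therefore

$$\gamma^v\,\mathbb E\psi_1(s'_v)=\theta\gamma^v\gamma^{-(t+v-H)}\gamma^{-H}F(s_1)=\psi_1(s_1),$$

and the expression is again zero. ■

*Lemma 5:* On every trajectory from the initial state, until the controller halts, all pairs are regular, all rewards are zero, and all states satisfy $V^*\ge H/96$.

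*Proof:* By induction, after $j$ regular steps $X_0$ has stamp $j\bmod H$, and $X_k$ has stamp $(j+k-1)\bmod H$ for $k\ge1$. Each register reaches $X_1$ once in every $v$ steps, so the $Kv$ work steps suffice for a round. By Lemma 3, these steps and the $v$ growth steps that follow are possible. The growth steps return all stocks to $[4v,15v]$, so the argument repeats. No gold appears.

Exactly one of the two stocks in a register consists of true tickets, so every register has $F\ge2v$. By (3),

$$V^*(s)\ge2v\theta\,\frac{1-\gamma^v}{1-\gamma}=\frac{\gamma^vH}{48}\ge\frac H{96}.\qquad■$$

### B. Proof of Main Theorem

*Proof:* (of Theorem 1). By Lemma 4, $M_{\varphi,\omega}$ belongs to the class. Suppose that a learner makes at most $P$ mistakes with probability at least $3/4$.

Consider a time $t$ before the halt that is not a mistake. By Lemma 5, $V^{\mathcal A_t}(s_t)\ge H/200$. If $p$ is the conditional probability of halting within the next $7H$ steps, then $V^{\mathcal A_t}(s_t)\le(p+e^{-7})H$. It follows that $p\ge1/250$.

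Apply this at the first time at which the controller has halted or the learner makes no mistake. This is a stopping time, and it is at most $P+1$ with probability at least $3/4$. So the controller halts within $P+1+7H$ steps with probability at least $3/1000$.

The learner's input and all regular transitions can be computed from $\varphi$ in polynomial time, without $\omega$. We can therefore simulate the learner up to the halt, sampling the growth probability with negligible error. Given any formula, we run this simulation within the assumed time bounds and accept if the controller halts. By Lemma 3, an unsatisfiable formula is never accepted. A satisfiable one is accepted with constant probability. This proves the first statement.

For the second, choose a constant $c$ with $m,L,H\le v^c$, and put $c_0=1/(2c)$. The simulation then takes time $v^{O(\sqrt v)}=2^{o(v)}$, contrary to rETH.

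To obtain binary variables, replace each $X_k$ by a block of $O(\log v)$ bits consisting of two fields and a selector bit. The block represents the value encoded in the selected field, and unused codes represent blank. Every transition of $X_k$ has at most two outcomes. Write them deterministically in the two fields, and draw the selector with the required probability.

The new transitions have product form, and the optimal value function is (3) applied to the represented values. With the blocks as value scopes, $\eta=0$, the width is $O(\log v)$, and $m$ is still polynomial in $v$. The same reduction applies, after enlarging $c$. ■

The reduction also works if the agent may return to any state it has visited. Sampling from arbitrary states, in contrast, makes these instances easy. If $X_0$ is blank and $X_1$ holds the single ticket $x_i$, then $X_v$ becomes gold with probability either 0 or at least $1/(48v)$, according to $\omega_i$. So the model can be recovered in polynomial time, and Proposition 1 solves it. The whole difficulty lies in reaching the informative states.

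## V. Factored Certificate Search

We now describe a learner, **Factored Certificate Search** (f-CS), for an arbitrary f-MDP with a decomposition.

The program of Proposition 1 enforces $V\ge R+\gamma TV$ for all actions, which certifies an upper bound on $V^*$. A learner needs the reverse inequality for *some* action at each state, so that the promised value is either earned or leads to new samples. This condition is not convex. Imposed on an arbitrary list of visited states, it gives unrelated disjunctions, such as the clauses of Section III. We impose it on *all* states at once, because this stronger condition can be checked along the tree.

Fix $0<\epsilon\le1$. The parameter $\rho\ge1$ is specified below. Put

$$W=2m^2H,\qquad\zeta=\frac{\epsilon}{18\rho HL},\qquad n_0=\left\lceil2\left(\frac{mW}\zeta\right)^2\left(m+\ln\frac{2N}\delta\right)\right\rceil.$$

A component becomes **known** after $n_0$ samples, and its empirical distribution is then frozen. An assignment to $B_u$ is known if all the components it selects for the variables in $C_u$ are known. On such an assignment, $\hat Tw_u$ denotes the expectation of $w_u$ under the product of their empirical distributions.

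*Definition 4:* A **certificate** consists of tables $w_u$ on $C_u$, tables $\lambda_u$ on $S_u$, and a tolerance $\tau$. All entries, and $\tau$, are integer multiples of $\zeta$, with

$$|w_u|\le W,\qquad|\lambda_u|\le3LW,\qquad\lambda_{\rm root}=0,\qquad0<\tau\le3H.$$

Its **local cost** $\kappa_u$ is zero on unknown assignments. On known assignments,

$$\kappa_u=\max\Big\{0,\;w_u-R_u-\gamma\hat Tw_u+\sum_{u'}\lambda_{u'}-\lambda_u\Big\}. \tag{4}$$

Its total cost is $\kappa=\sum_u\kappa_u$.

We track costs using a finite set $\Lambda$ of **scores**. For a given $(s,a)$, node $u$ has score $\Phi(\kappa_u/\tau,y',y'')$, where $y'$ and $y''$ are the scores of its children. A missing child has score 0. There are two rules, both nondecreasing in $y'$ and $y''$.

- **Coarse rule** ($\rho=L$). Let $\Lambda=\{0,\infty\}$. Set $\Phi(x,y',y'')=0$ if $x\le1$ and $y'=y''=0$, and $\Phi=\infty$ otherwise.
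- **Fine rule** ($\rho=6$). Let $h$ be the number of levels of the tree. Let $\Lambda$ contain $0$, $\infty$, and those numbers $(1+1/h)^j/L$, for integers $j\ge0$, that are at most 6. Let $\Phi(x,y',y'')$ be the least element of $\Lambda$ that is at least $x+y'+y''$. Here $|\Lambda|=O(h\log(2L))$.

*Definition 5:* A certificate is **valid** if, for every state, some action gives the root a finite score.

At state $s$, f-CS finds a valid certificate attaining

$$U(s)=\max_{\text{valid certificates}}\Big(\sum_uw_u(s)-\rho H\tau\Big). \tag{5}$$

It takes an action that minimizes $\kappa(s,\cdot)$ for this certificate, and records the resulting samples. If there is no valid certificate, it acts arbitrarily. The algorithm is not given $\eta$.

## VI. Analysis of Factored Certificate Search

This section proves the upper bound.

*Theorem 2:* Let $0<\epsilon\le1$ and $0<\delta<1$. Run f-CS, with either rule, on any f-MDP with a given decomposition. With probability at least $1-\delta$,

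$$V^{\mathcal A_t}(s_t)\ge V^*(s_t)-5\rho H\eta-\epsilon \tag{6}$$

on all but $\mathrm{poly}(m,L,H,1/\epsilon,\ln(1/\delta))$ timesteps. With $q=|\Lambda|$, each timestep uses

$$(mLH/\epsilon)^{O(m)}\,(q+1)^{O(mq^{b-1})} \tag{7}$$

arithmetic operations on numbers of polynomial length.

*Corollary 1:*

1. For fixed $m$, the coarse rule runs in polynomial time and has loss at most $\epsilon+5LH\eta$ in (6). For fixed $b$ and arbitrary $m$, it uses $(mLH/\epsilon)^{O(m)}$ operations per step.
2. For fixed $m$, loss at most $\epsilon+30H\eta$ is achievable in time quasi-polynomial in $L$ and polynomial in the other parameters. If also $b=1$, the time is polynomial.
3. Some learner is efficient on all f-MDPs with $\eta=0$ if and only if NP = RP.

### A. Analysis Details

*Lemma 6:* Under either rule, the root score is finite if $\kappa(s,a)\le\tau$. If the root score is finite, then $\kappa(s,a)\le\rho\tau$.

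*Proof:* The coarse score is finite exactly when every $\kappa_u\le\tau$, which gives both claims.

The fine rule only rounds upward, which gives the second claim. For the first, temporarily remove the cutoff at 6. Rounding a number $x$ then gives at most $(1+1/h)(x+1/L)$. By induction, a subtree with $j$ levels has score at most $(1+1/h)^j$ times the sum of $\kappa_u/\tau+1/L$ over its nodes. If $\kappa\le\tau$, this is at most $2e<6$, so the cutoff has no effect. ■

*Lemma 7:* The action of f-CS can be computed within the bound (7).

*Proof:* Enumerate $\tau$, and consider a certificate with this tolerance. For a state $s$ and an assignment $\alpha$ to the action variables of $S_u$, let $y_u^s(\alpha)$ be the least score of $u$ over the actions that agree with $\alpha$. If $u$ has children $u'$ and $u''$, then

$$y_u^s(\alpha)=\min_\beta\Phi\big(\kappa_u(s,\beta)/\tau,\;y_{u'}^s(\beta),\;y_{u''}^s(\beta)\big). \tag{8}$$

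Here $\beta$ ranges over the extensions of $\alpha$ to the action variables of $B_u$, and each child reads its own part of $\beta$. Equation (8) holds because $\Phi$ is monotone and the two subtrees share only variables in $B_u$. Missing children contribute 0.

Define the **signature** of $u$ to be

$$\Sigma_u=\{(s|_{S_u},y):s\text{ is a state, and }y\text{ is a vector of scores with }y\le y_u^s\}.$$

The certificate is valid exactly when $\infty$ does not occur in the signature of the root.

We claim that $\Sigma_u$ can be computed from $\kappa_u$, $\Sigma_{u'}$ and $\Sigma_{u''}$. Enumerate an assignment $x$ to the state variables of $B_u$, and an element of each child's signature that agrees with $x$. Evaluate (8) on these vectors, and include every vector less than or equal to the result, paired with $x|_{S_u}$.

Every state supplies one such choice, so all of $\Sigma_u$ is produced. Conversely, take states that witness the two chosen elements. A variable that occurs both inside and outside a child's subtree belongs to that child's separator, where its witness agrees with $x$. So $x$ and the relevant parts of the two witnesses combine into one state $s$. By monotonicity, every vector produced from this choice is at most $y_u^s$. This proves the claim.

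A downward-closed subset of $\Lambda^b$ is determined by the number of points it contains on each of the $q^{b-1}$ lines parallel to the first axis. Hence a node has at most $Z=(q+1)^{mq^{b-1}}$ possible signatures, each of size at most $mq^b\le Z$.

Now work upward from the leaves. For each pair $(\lambda_u,\Sigma_u)$, consider all choices of tables in the subtree of $u$ that give this pair. Store the largest value, at the current state, of the sum of their $w$ tables. To compute these entries, enumerate $w_u$, $\lambda_u$, and one stored entry for each child. These determine $\kappa_u$ by (4), and then $\Sigma_u$ by the claim.

Each table has $(mLH/\epsilon)^{O(m)}$ possibilities, which gives (7). Backtracking from the best valid root entry yields a maximizer of (5). Lemma 1 then finds the action. ■

We need the following tail bound.

*Theorem 3:* (from [20]) If $\hat P$ is the empirical distribution of $n_0$ independent samples from a distribution $P$ on $d$ points, then $\Pr(\|P-\hat P\|_1\ge x)\le2^de^{-n_0x^2/2}$ for all $x>0$.

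Call a history **accurate** if every component known in it has L1 error at most $\zeta/(mW)$. We may generate the trajectory by drawing an independent sequence of samples for each component in advance, and reading its next unused sample at each visit. By Theorem 3 and the union bound, all histories in the run are accurate with probability at least $1-\delta/2$.

The L1 distance between product distributions is at most the sum of the distances between their factors. Since $|C_u|\le m$, accuracy gives

$$|\hat Tw_u-Tw_u|\le\zeta \tag{9}$$

on known assignments, simultaneously for all tables with $|w_u|\le W$.

*Lemma 8:* After an accurate history a valid certificate exists, and for every state $s$,

$$U(s)\ge V^*(s)-5\rho H\eta-8\rho HL\zeta.$$

*Proof:* Let $V$ be factored with $\|V-V^*\|_\infty=\eta$, so that $\|V\|_\infty\le2H$. We first represent $V$ by bounded tables. Fix a reference state $o$. For a set $I$ of state variables, let

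$$V_I(s)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}V(s_{I'},o_{-I'}),$$

where $(s_{I'},o_{-I'})$ agrees with $s$ on $I'$ and with $o$ elsewhere. By inclusion–exclusion, $V=\sum_IV_I$. The alternating sum annihilates any function that ignores a variable of $I$, so $V_I=0$ unless $I$ lies in some value scope. Assign each remaining $V_I$ to one such scope. This gives $V=\sum_uw_u$ with $|w_u|\le3^{|C_u|}\cdot2H\le W$, since $2^{|C_u|}\le m$.

Apply Lemma 1 to $f_u=w_u-R_u-\gamma Tw_u$. Since $|f_u|\le3W$, it gives $|\lambda_u|\le3LW$. The sum $f=V-R-\gamma TV$ is at least $-2\eta$ everywhere, and is at most $2\eta$ at optimal actions. Only the root term in (1) can be negative, and it is at least $-2\eta$. Hence $\sum_u\max(0,\sigma_u)\le4\eta$ at every state under an optimal action.

Round all entries of $w_u$ and $\lambda_u$ toward zero to multiples of $\zeta$. On a known assignment, the expression inside (4) differs from $\sigma_u$ by at most $6\zeta$: there are at most five rounding errors, and one estimation error bounded by (9). So every state has an action with $\kappa\le4\eta+6L\zeta$.

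Let $\tau$ be the least multiple of $\zeta$ that is at least this bound. Then $\tau\le4\eta+7L\zeta\le3H$, and the certificate is valid by Lemma 6. Its objective in (5) is at least

$$V^*(s)-\eta-L\zeta-\rho H(4\eta+7L\zeta).$$

The claim follows because $\rho H\ge1$. ■

Call a timestep an **escape** if it samples a component that is not yet known.

*Lemma 9:* Suppose that the history is accurate and that f-CS chooses $a$ at $s$. If this is not an escape, then

$$U(s)\le R(s,a)+\gamma TU(s,a)+L\zeta.$$

*Proof:* Let $V=\sum_uw_u$ and $\tau$ come from the chosen certificate. By validity and Lemma 6, $\kappa(s,a)\le\rho\tau$. All bag assignments are known, and the $\lambda$ terms in (4) telescope. Together with (9), this gives

$$V(s)\le R(s,a)+\gamma TV(s,a)+\rho\tau+L\zeta.$$

Put $V'=V-\rho H\tau$. Since $(1-\gamma)H=1$, we obtain $V'(s)\le R(s,a)+\gamma TV'(s,a)+L\zeta$. Now $V'(s)=U(s)$. Also $V'\le U$ everywhere, because validity does not depend on the current state. ■

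### B. Proof of Main Theorem

*Proof:* (of Theorem 2). Lemma 7 gives the computation bound. Put

$$p=\frac\epsilon{4LW},\qquad J=\lceil H\ln(1/p)\rceil.$$

Fix an accurate history at time $t$. Let $p_t$ be the conditional probability of an escape within the next $J$ steps. Until an escape occurs, the known components and $U$ remain fixed. Iterate Lemma 9 for $J$ steps, stopping just before the first escape. Rewards are nonnegative and $U\le LW$, so

$$U(s_t)\le V^{\mathcal A_t}(s_t)+HL\zeta+LW(p_t+\gamma^J).$$

If $p_t\le p$, the last term is at most $\epsilon/2$. Lemma 8 and $9\rho HL\zeta=\epsilon/2$ then give (6).

It remains to count the times with $p_t>p$. Split the timesteps into residue classes modulo $J$. Within a class, the windows of length $J$ are disjoint. Let $\chi_j$ indicate that $p_t>p$ at the start of the $j$th window, and let $E_j$ indicate an escape in that window. When $\chi_j=1$, the conditional expectation of $e^{-E_j}$ is at most $1-p/2\le e^{-p/2}$. Therefore

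$$\exp\Big(\sum_{i\le j}(p\chi_i/2-E_i)\Big)$$

is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever exceeds $2J/\delta$ with probability at most $\delta/(2J)$.

There are at most $Nn_0$ escapes in the whole run. A union bound over the classes shows that, with probability at least $1-\delta/2$, at most

$$\frac{2J}p\Big(Nn_0+\ln\frac{2J}\delta\Big)$$

times have $p_t>p$. This is polynomial in the stated quantities. Accuracy fails with probability at most $\delta/2$, which completes the proof. ■

*Proof:* (of Corollary 1). Part 1 is Theorem 2 with $q=2$ and $\rho=L$.

For part 2, use the fine rule. If $b=1$, then (7) is polynomial for fixed $m$. In general we first rebalance the tree. For fixed $k$, a tree decomposition of width $k$ can be converted in polynomial time into a binary one of width at most $3k+2$ and logarithmic depth [21]. Apply this to the graph in which each original bag is a clique, so that each original bag lies in some new bag.

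Attach the original nodes as leaves, through balanced binary trees of copies of the new bags. Give all other nodes empty value scopes and zero rewards. This preserves $\eta$, keeps the table size bounded and the number of nodes polynomial, and gives $h=O(\log L)$. Thus $q=O(\log^2L)$, and (7) is quasi-polynomial.

For part 3, one direction is Theorem 1. Conversely, if NP = RP, then the polynomial hierarchy is contained in BPP [22]. A certificate has polynomial length, and its validity is a $\forall\exists$ statement about a polynomial-time predicate. So a maximizer of (5) can be found in randomized polynomial time, with failure probability at most $p/(2J)$ per step. In the proof of Theorem 2, stop the iteration at such a failure as well as at an escape. This adds at most $p/2$ to $p_t$ in the value bound, and the count goes through with threshold $p/2$. ■

## VII. Conclusion

The conditions that make linear programming an exact polynomial-time planner do not remove the Planning Assumption of [1], unless NP = RP. They do remove it when the table size is bounded. Three limitations remain.

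- **The Table Size.** The degree of the polynomial in (7) grows with $m$, so f-CS is not a practical algorithm for large tables. Theorem 1 does not exclude a running time of the form $f(m)$ times a fixed polynomial. We also do not know whether the doubly exponential dependence on $b$ is needed.
- **The Approximation Error.** For fixed $m$ and $b>1$, our polynomial-time guarantee has an extra factor of $L$ in front of $\eta/(1-\gamma)$. We remove that factor only in quasi-polynomial time.
- **The Setting.** All results concern discounted return, with the dependency function, the rewards and the decomposition given. The lower bound remains true if these inputs are withheld, but f-CS needs them.
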